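\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cond}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{bsp}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hl}{\mathfrak{h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}

\title{Chebyshev phase transitions for locally private confidence intervals in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

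\begin{document}
\maketitle

\begin{abstract}
\noindent Methods for uncertainty quantification under local differential privacy, such as the block bootstrap for private stochastic gradient descent, are designed to avoid a private estimate of the Hessian. We determine what an unknown Hessian costs when the dimension grows. Consider one coefficient in a Gaussian linear model with $d$ covariates, $n$ participants and privacy level $\epsilon$. If the covariance of the covariates is known, the dimension plays no role. If it is unknown but well conditioned, we prove that valid confidence intervals of vanishing length exist if and only if $n\epsilon^2\ge d^{2-o(1)}$, even for fully interactive protocols. For spiked covariances we find the optimal length below this threshold, including its constant. If $n\epsilon^2=d^{\beta}$ and the condition number is at most $\kappa$, the minimax half-length converges to $1/T_m(\frac{\kappa+1}{\kappa-1})$, where $T_m$ is the Chebyshev polynomial of degree $m=\lfloor 2/(2-\beta)\rfloor$ and $2/(2-\beta)$ is not an integer. There are thus infinitely many phase transitions, at $n\epsilon^2\approx d,\ d^{4/3},\ d^{3/2},\ d^{8/5},\ldots$ With $R$ rounds of interaction the degree becomes $\min(m,2R)$.
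\end{abstract}

\section{Introduction}

Many statistical studies rest on data which their owners do not want to hand over. {\it Local Differential Privacy} (LDP) meets this concern by letting every participant randomize his or her record before anything is transmitted \citep{dwork2006,kasi2011}. The statistical price grows with the dimension. For example, estimating the mean of a $d$-dimensional Gaussian vector to constant Euclidean accuracy takes on the order of $d^2/\epsilon^2$ participants instead of $d$, and interaction does not help \citep{duchi2018,duchirogers2019,acharya2020}.

In a regression study, however, one often needs a confidence interval for a single coefficient, and the other covariates serve only as controls. A popular tool is {\it Stochastic Gradient Descent} (SGD). Its averaged iterates are asymptotically normal, with a covariance that involves the inverse of the Hessian $G$ of the risk \citep{polyak1992}. Inference can be based on batch means \citep{chen2020} or on a multiplier bootstrap \citep{fang2018,sheshukova2025}, and \citet{ni2026} determine how accurately the covariance can be recovered from the iterates. Under LDP, \citet{dette2024} point out that a separate estimate of $G$ consumes privacy budget, and they develop a block bootstrap which needs only the private iterates. Other Hessian-free methods are given by \citet{liu2023} for quantiles and by \citet{liu2026} for quantile regression. These private procedures are analysed in fixed dimension. The last paper names high dimensions and private Hessian estimation as open directions.

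This leaves the question whether the cost of the unknown Hessian can really be avoided. In linear regression $G$ is the covariance matrix of the covariates. If it is known, one coefficient can be estimated privately at a rate which does not depend on $d$ (Remark \ref{rem known} below). Lower bounds for the whole vector therefore do not answer the question, since a protocol may be tailored to the coefficient of interest. Neither does the theory of \citet{rohde2020} and \citet{duchiruan2024}, which describes private estimation of a functional by a two-point modulus of continuity and gives a dimension-free bound in our model. Effects beyond this modulus are known for the quadratic functional of a density \citep{butucea2023}; see also \citet{issartel2026} for entropy and power sums.

The closest earlier work concerns non-private problems. \citet{verzelen2018} show that an unknown design covariance can rule out consistent estimation of the explained variance. For the same quantity, \citet{kong2018} use polynomial approximation of $1/x$ and moment matching to obtain sample complexities of the form $d^{1-1/\log(1/\delta)}$ for accuracy $\delta$. We borrow this polynomial method. Our least favourable matrices are hidden tridiagonal matrices, as in oracle lower bounds for linear equations \citep{nemirovsky1992}. The idea of following, step by step, how well adaptive queries align with a hidden vector appears in \citet{simchowitz2018}. Pointer chasing is used by \citet{joseph2019} to study interaction under LDP, and Fisher information bounds for private protocols are developed by \citet{barnes2020}.

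\textbf{Our Contribution: } We show that the cost of the Hessian cannot be avoided, and we compute it. Valid intervals of vanishing length for one coefficient exist if and only if $n\epsilon^2\ge d^{2-o(1)}$. The lower bound holds for every LDP protocol, including those which query a participant many times. It already holds when $G$ differs from the identity by a matrix of bounded rank and arbitrarily small fixed norm. For spiked covariances we determine the limit of the minimax length as a function of the sample size and the number of rounds. It is a staircase whose heights are the worst-case errors of the Chebyshev iteration for $G\theta=\E[Xy]$. In this sense, $d^{2-2/m}/\epsilon^2$ participants are worth exactly $m$ steps of an optimal linear solver. The upper bound uses only the Laplace mechanism. The main new tool is a recursion which shows that, for every protocol, the information about a chain of hidden directions decreases by a factor of order $n\epsilon^2/d^2$ at each link.

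{\bf Notations:} $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\|Y\|_2=(\E Y^2)^{1/2}$ for a real random variable $Y$. We write $e_j$ for the unit vectors, $\TV$ for the total variation distance and $N=n\epsilon^2$. Throughout, $n\ge2$ and $0<\epsilon\le1$. Positive constants $c,C,C_1,C_2$ depend only on the numbers $\rho$ and $\alpha$ fixed below, and $c,C$ may change from line to line.

\section{Preliminaries and Background}

{\bf The regression model.}
Participant $i$ holds $W_i=(X_i^T,y_i)^T\in\R^{d+1}$. These vectors are independent copies of a centered Gaussian vector $W=(X^T,y)^T$ with covariance matrix $\Sigma$. Thus
\[
X\sim N(0,G),\qquad y=X^T\theta_\star+\text{independent Gaussian noise},
\]
and $G$ is the Hessian of the risk $\theta\mapsto\frac12\E(y-X^T\theta)^2$. The parameter of interest is $\psi=e_1^T\theta_\star$. By a rotation, any other fixed unit vector may replace $e_1$. Fix $\rho\in(0,1)$, and let $\mathcal P(s)$ be the set of these distributions for which
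\[
\|G-I\|\le\rho,\qquad \|G-I\|_F^2\le s,\qquad \|\theta_\star\|\le1,\qquad \Var(y)\le 3 .
\]
The condition number of $G$ is at most $\kappa=(1+\rho)/(1-\rho)$. The second constraint holds if at most $s$ eigenvalues differ from one, so $s$ is an effective number of spikes. For $s=d$ it is void.

\medskip\noindent
{\bf Local Differential Privacy (LDP).}
In a protocol, participants send messages which depend on their own record, on earlier messages and on private and public randomness. The messages and the public randomness form the {\it transcript} $Z$.

\begin{defi}
A protocol is $\epsilon$-{\it locally differentially private} (ldp) if a change of one record changes the conditional density of $Z$ by at most a factor $e^\epsilon$. It has $R$ {\it rounds} if the participants are divided in advance into $R$ groups, everyone sends at most one message, and each message depends on other messages only through those of earlier groups. We write $R=\infty$ for the class of all $\epsilon$-ldp protocols, in which participants may also speak repeatedly.
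\end{defi}

A formal version is given in Appendix \ref{assumptions}. Our estimator is built from a single mechanism.

\begin{bsp}[Laplace query]\label{query}
Let $x,x'\in\R^{d+1}$ be public vectors with unit directions $\bar x,\bar x'$, and let $\lambda=30\log n$. Each participant in a fresh set truncates $(\bar x^TW_i)(\bar x'^TW_i)$ to $[-\lambda,\lambda]$, adds Laplace noise of scale $2\lambda/\epsilon$ and releases the result. This is $\epsilon$-ldp. The statistic
\[
Q(x,x')=\|x\|\,\|x'\|\cdot(\text{mean of the released values})-x^Tx'
\]
estimates $x^T(\Sigma-I)x'$. We identify $\R^d$ with the first $d$ coordinates of $\R^{d+1}$.
\end{bsp}

\begin{rem}\label{rem known}
If $G$ is known, the single query $Q(G^{-1}e_1,e_{d+1})$ estimates $\psi=e_1^TG^{-1}\E[Xy]$ with an error of order $N^{-1/2}\log n$, for every $d$.
\end{rem}

\noindent
{\bf Confidence intervals.}
Fix $\alpha\in(0,1/2)$. The {\it minimax half-length} $\hl_R(s)$ is the infimum of all $\delta$ for which some $\epsilon$-ldp protocol with $R$ rounds and some estimator $\hat\psi=\hat\psi(Z)$ satisfy
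\[
\inf_{P\in\mathcal P(s)}\p_P\big(\psi\in[\hat\psi-\delta,\hat\psi+\delta]\big)\ge1-\alpha .
\]
Its dependence on $n,\epsilon,d$ is suppressed. Intervals of random length are treated in Section \ref{examples}.

\medskip\noindent
{\bf Chebyshev polynomials.}
Let $T_m$ be the polynomial with $T_m(\cos x)=\cos(mx)$, and define
\begin{equation}\label{delta}
\delta_m=\frac1{T_m(1/\rho)}=\frac1{\cosh(m\phi)},\qquad \phi=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\end{equation}
The polynomial $1-\delta_mT_m(-x/\rho)$ vanishes at $x=-1$, so there are coefficients $c_1,\ldots,c_m$ with
\begin{equation}\label{coeff}
1-\delta_mT_m(-x/\rho)=(1+x)\sum_{j=1}^mc_jx^{j-1}.
\end{equation}
Put $\mu_j=e_1^T(G-I)^{j-1}G\theta_\star$. Substituting $G-I$ for $x$ and using $|T_m|\le1$ on $[-1,1]$ gives
\begin{equation}\label{bias}
\Big|\psi-\sum_{j=1}^mc_j\mu_j\Big|=\delta_m\big|e_1^TT_m\big((I-G)/\rho\big)\theta_\star\big|\le\delta_m .
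\end{equation}

\section{Optimal Confidence Intervals under LDP}\label{main}

We first state the asymptotic results and then the two finite sample bounds from which they follow. In the asymptotic statements $d\to\infty$, the quantities $n,\epsilon,s$ may depend on $d$, and $\log n=O(\log d)$.

\begin{thm}\label{staircase}
Assume that $\log d\le s\le d^2/N$.
\begin{enumerate}
\item[(a)] Let $\log N/\log d\to\beta\in(0,2)$, where $2/(2-\beta)$ is not an integer. Then for every fixed $R\in\{1,2,\ldots,\infty\}$
\[
\hl_R(s)\longrightarrow\frac1{T_m\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad m=\min\Big\{\Big\lfloor\frac2{2-\beta}\Big\rfloor,\,2R\Big\}.
\]
\item[(b)] Let $\log(d^2/N)=o(\log d)$ and $\log(d^2/N)/\log\log d\to\infty$. Then
\[
\hl_\infty(s)=\exp\Big\{-(2\phi+o(1))\frac{\log d}{\log(d^2/N)}\Big\}.
\]
\end{enumerate}
\end{thm}

The next result concerns the class in which only the range of the spectrum of $G$ is known.

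\begin{thm}\label{threshold}
We have $\hl_\infty(d)\to0$ if and only if $\liminf\log N/\log d\ge2$. If $\log N/\log d\to\beta\in(0,2)$, then
\[
\delta_{\lfloor2/(2-\beta)\rfloor}\le\liminf\hl_\infty(d)\le\limsup\hl_\infty(d)\le\delta_{\lceil1/(2-\beta)\rceil}.
\]
\end{thm}

For the lower bounds we connect the first covariate to the response through $m$ hidden orthonormal directions,
\[
e_1\ \text{---}\ u_1\ \text{---}\ u_2\ \text{---}\ \cdots\ \text{---}\ u_m\ \text{---}\ e_{d+1},
\]
in such a way that the projections of $W$ on two of these directions are correlated only if they are neighbours. Changing the sign of one link changes the sign of $\psi$. A protocol gains substantial information about $u_j$ only through messages which are aligned with $u_j$ or one of its neighbours. It therefore has to work inwards from the two known ends, and it loses a factor of order $N/d^2$ at each step.

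\begin{thm}\label{lower}
Let $m\ge1$, $d\ge2m+1$ and $s\ge m+1$. For every $x\in[-\delta_m,\delta_m]$ there is a prior on $\{P\in\mathcal P(s):\psi=x\}$ with the following properties, where $\bar P_x$ denotes the law of the transcript under this prior.
\begin{enumerate}
\item[(a)] For every $\epsilon$-ldp protocol and all $x,x'$,
\[
\TV(\bar P_x,\bar P_{x'})\le Cm\sqrt{N/d^{2-2/(m+1)}} .
\]
\item[(b)] If $m=2R$ and the protocol has $R$ rounds, then $\TV(\bar P_x,\bar P_{x'})\le Cm\sqrt{N/d^2}$ for all $x,x'$.
\end{enumerate}
\end{thm}

Algorithm \ref{algo} attains these bounds. It starts from the same two ends, multiplies each of them repeatedly by a noisy version of $\Sigma-I$, and lets the two sequences meet in the middle. For $N\ll d^2$ the vectors $\hat v_r$ and $\hat w_r$, $r\ge1$, consist mostly of noise. They are nevertheless useful, because this noise is centered up to a negligible truncation error and is spread over all directions.

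\begin{algorithm}[ht]
\caption{Two-sided Chebyshev estimator}\label{algo}
\begin{algorithmic}
\State \textbf{Input: } degree $m$, coefficients $c_1,\ldots,c_m$ from \eqref{coeff}, disjoint groups of $\lfloor n/(2m)\rfloor$ participants
\State \textbf{Output: } $\hat\psi$
\State $\hat v_0\gets e_1$, $\hat w_0\gets e_{d+1}$
\For{$r=1,\ldots,\lfloor m/2\rfloor$}
\State $\hat v_r\gets\sum_{l=1}^dQ(e_l,\hat v_{r-1})e_l$, using a fresh group split into $d$ equal parts
\State if $2r<m$: $\hat w_r\gets\sum_{l=1}^dQ(e_l,\hat w_{r-1})e_l$, using another group in the same way
\EndFor
\For{$j=1,\ldots,m$}
\State $\hat\mu_j\gets Q(\hat v_{\lfloor j/2\rfloor},\hat w_{\lfloor(j-1)/2\rfloor})$, using a fresh group
\EndFor
\State $\hat\psi\gets\sum_{j=1}^mc_j\hat\mu_j$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{upper}
Let $m\ge1$ and $\Lambda=1+md^2\log^2(n)/N$. If $R\ge\lfloor m/2\rfloor+1$, then
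\[
\hl_R(s)\le\delta_m+C^m\Big(\frac{\Lambda^{m-1}(\Lambda+s)}{d^2}\Big)^{1/4}.
\]
If $s\le\Lambda$, the same bound holds for $R\ge m/2$.
\end{thm}

\begin{rem}~\\
(a) Fix $m\ge2$, $s\ge m$ and $\delta\in(\delta_m,\delta_{m-1})$. By Theorems \ref{lower} and \ref{upper}, the number of participants needed for half-length $\delta$ is of order $d^{2-2/m}/\epsilon^2$, up to a factor $\log^2n$. Between two consecutive thresholds, additional participants do not improve the limiting length at all.\\
(b) Interaction is essential. A protocol with one round cannot improve on $\delta_2$ as long as $N=o(d^2)$, although the information in a single round is enough to reach $\delta_2$ slightly above $N=d$.\\
(c) For $s=d$, Theorem \ref{threshold} determines the threshold for consistency, but it determines the degree only up to a factor two. The exact position of the later steps in this larger class remains open, as does the behaviour at the jumps of the staircase.
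\end{rem}

\section{Examples}\label{examples}

Table \ref{table} evaluates the limit in Theorem \ref{staircase}(a). Recall that $|\psi|\le1$, so that the half-length $1$ needs no data.

\begin{table}[ht]
\centering
\caption{Limit of the minimax half-length for $n\epsilon^2=d^\beta$, computed from \eqref{delta}, and the smallest number of rounds with which it is attained.}\label{table}
\smallskip
\begin{tabular}{lccccc}
\toprule
$\beta$ & $(0,1)$ & $(1,4/3)$ & $(4/3,3/2)$ & $(3/2,8/5)$ & $(8/5,5/3)$\\
degree $m$ & 1&2&3&4&5\\
rounds & 1&1&2&2&3\\
\midrule
$\kappa=4$ & 0.600&0.220&0.074&0.025&0.008\\
$\kappa=9$ & 0.800&0.471&0.246&0.125&0.062\\
$\kappa=100$ & 0.980&0.925&0.843&0.746&0.646\\
\bottomrule
\end{tabular}
\end{table}

{\bf LDP-SGD and the bootstrap:}
Private SGD is an $\epsilon$-ldp protocol for every choice of learning rate, batch size and $\epsilon$-ldp mechanism. Intervals obtained by the block bootstrap, batch means or self-normalization are functions of its transcript, if we include the bootstrap multipliers in the public randomness. Let $\hat C$ be any interval computed from the transcript of any $\epsilon$-ldp protocol. Its worst-case coverage is at most $\bar P_x(x\in\hat C)\le\bar P_0(x\in\hat C)+\TV(\bar P_x,\bar P_0)$. Averaging over $x\in[-\delta_m,\delta_m]$ gives, under the conditions of Theorem \ref{lower},
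\[
\inf_{P\in\mathcal P(s)}\p_P(\psi\in\hat C)\le\frac{\sup_{P\in\mathcal P(s)}\E_P[\text{length}(\hat C)]}{2\delta_m}+Cm\sqrt{N/d^{2-2/(m+1)}} .
\]
Hence, if $N\le d^\beta$ with $\beta<2$, intervals whose expected length vanishes uniformly over $\mathcal P(d)$ have worst-case coverage tending to zero. Similarly, a level $\alpha$ test of $\psi=0$ has worst-case power at most $\alpha+o(1)$ against $\psi=\delta_{\lfloor2/(2-\beta)\rfloor}$. This does not conflict with \citet{dette2024}, where $d$ is fixed.

{\bf Quantile Regression:}
In our model the conditional $\tau$-quantile of $y$ is a constant plus $X^T\theta_\star$. So $\psi$ is also a slope of the quantile regression at every level $\tau$, and the Hessian with respect to the slopes is a multiple of $G$. All lower bounds therefore hold for quantile regression, even if the errors are known to be Gaussian and independent of the covariates.

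\appendix

\section{Technical assumptions}\label{assumptions}

The lower bounds use the following formal description of an $\epsilon$-ldp protocol.

\begin{cond}\label{product}
Given $W_i=w_i$, $i=1,\ldots,n$, the transcript has a density $\prod_{i=1}^nq_i(z,w_i)$ with respect to a $\sigma$-finite measure $\nu$. The functions $q_i\ge0$ are measurable and satisfy $q_i(z,w)\le e^\epsilon q_i(z,w')$ for all $z,w,w'$.
\end{cond}

The product form holds for fully interactive protocols. The density of the transcript is the product of the conditional densities of the successive messages, and $q_i$ collects the factors which belong to participant $i$.

We divide $q_i(z,w)$ by $q_i(z,0)$ and take for $\nu$ the law of the transcript when all records are $0$. (Transcripts with $q_i(z,0)=0$ have density zero for all records and can be discarded.) Then $\nu$ is a probability measure and
\begin{equation}\label{normalized}
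e^{-1}\le q_i\le e,\qquad |q_i-1|\le2\epsilon .
\end{equation}
In a protocol with $R$ rounds, the messages of one round are independent given the records, the public randomness and the earlier rounds. In this case $q_i(z,w)$ is the conditional density of the $i$th message under the record $w$ relative to the record $0$. It depends on $z$ only through this message, the earlier rounds and the public randomness.

\section{Proofs of the results in Section \ref{main}}

\subsection{Proofs of Theorems \ref{staircase} and \ref{threshold}}

We deduce both results from Theorems \ref{lower} and \ref{upper}. Suppose that $\hat\psi$ attains a half-length $\delta<\delta_m$. Then the event $\{\hat\psi>0\}$ has probability at least $1-\alpha$ under $\bar P_{\delta_m}$ and at most $\alpha$ under $\bar P_{-\delta_m}$. Consequently,
\begin{equation}\label{lecam}
\hl_R(s)\ge\delta_m\quad\text{whenever an applicable bound in Theorem \ref{lower} is smaller than }1-2\alpha .
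\end{equation}
Write $V=\Lambda^{m-1}(\Lambda+s)/d^2$ for the quantity in Theorem \ref{upper}.

{\it Theorem \ref{staircase}(a).} Let $m_0=\lfloor2/(2-\beta)\rfloor\ge1$. Since $\beta<2-2/(m_0+1)$, Theorem \ref{lower}(a) and \eqref{lecam} give $\hl_R(s)\ge\delta_{m_0}$ for large $d$. For finite $R$, Theorem \ref{lower}(b) also gives $\hl_R(s)\ge\delta_{2R}$ for large $d$. Conversely, apply Theorem \ref{upper} with $m=\min(m_0,2R)$. We have $s\le\Lambda=d^{2-\beta+o(1)}$ and $m(2-\beta)<2$, so $V\to0$.

{\it Theorem \ref{staircase}(b).} Put $\Gamma=d^2/N$ and $m_*=2\log d/\log\Gamma$, so that $m_*\to\infty$ and $m_*=o(\log d)$. Fix $\eta\in(0,1)$. For $m=\lceil(1+\eta)m_*\rceil$ we have $m+1\le s$ for large $d$, and
\[
m^2N/d^{2-2/(m+1)}\le m^2\,\Gamma^{-\eta/(1+\eta)}\to0 .
\]
Thus $\hl_\infty(s)\ge\delta_m$ for large $d$. For $m=\lfloor(1-\eta)m_*\rfloor$ we have $s\le\Lambda=\Gamma^{1+o(1)}$ and hence $V\le d^{-2\eta+o(1)}$. Both $C^m$ and $1/\delta_m$ are $d^{o(1)}$, so $\hl_\infty(s)\le(1+o(1))\delta_m$. The claim follows from $\log(1/\delta_m)=m\phi+O(1)$, because $\eta$ is arbitrary.

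{\it Theorem \ref{threshold}.} The lower bound for $\beta\in(0,2)$ is obtained as in part (a), where it was not used that $2/(2-\beta)$ is not an integer. For $m=\lceil1/(2-\beta)\rceil$ we have $(m-1)(2-\beta)<1$ and $m(2-\beta)<2$. Hence $V=\Lambda^m/d^2+\Lambda^{m-1}/d\to0$, which gives the upper bound. If $\liminf\log N/\log d\ge2$, then $\Lambda=d^{o(1)}$ for each fixed $m$, so $\limsup\hl_\infty(d)\le\inf_m\delta_m=0$. Otherwise $N\le d^{2-\eta}$ along a subsequence for some $\eta>0$, and \eqref{lecam} applies along it with any fixed $m>2/\eta$. \qed

\subsection{Proof of Theorem \ref{lower}}

We need four lemmas, which are proved in Appendix \ref{lemmas}. The first constructs the chain. Its middle link has the index $k=\lfloor m/2\rfloor$.

\begin{lemma}\label{chain}
There are symmetric tridiagonal matrices
\[
A(t)=\begin{pmatrix}J(t)&\gamma\\ \gamma^T&\sigma^2\end{pmatrix},\qquad t\in[-1,1],
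\]
indexed by $0,\ldots,m+1$, with a scalar $\sigma^2\le3$ and the following properties.
\begin{enumerate}
\item $A(t)$ arises from $A(1)$ by multiplying the entries $(k,k+1)$ and $(k+1,k)$ by $t$.
\item $\frac{1-\rho}4I\preceq A(t)\preceq5I$ and $\|J(t)-I\|\le\rho$.
\item The vector $\vartheta(t)=J(t)^{-1}\gamma$ satisfies $\|\vartheta(t)\|\le1$ and $\vartheta_0(\pm1)=\pm\delta_m$.
\end{enumerate}
\end{lemma}

For a bounded measurable function $f$ and $W\sim N(0,\Sigma)$ with $\Sigma\succ0$, define
\[
M_f(\Sigma)=\E\big[f(W)(\Sigma^{-1}WW^T\Sigma^{-1}-\Sigma^{-1})\big].
\]
Differentiating the Gaussian density shows that the derivative of $\Sigma\mapsto\E f(W)$ in a symmetric direction $\dot\Sigma$ is $\frac12\tr(M_f(\Sigma)\dot\Sigma)$. The second lemma dominates $M_f(\Sigma)$ by an object which does not involve $\Sigma$.

\begin{lemma}\label{domination}
Let $\eta\in(0,1)$, let $\Sigma'$ satisfy $2\eta I\preceq\Sigma'\preceq\eta^{-1}I$, and let $f$ be bounded and measurable. There is a random symmetric matrix $B$, constructed from $f,\Sigma',\eta$ only, such that $\|B\|_F\le\sqrt2\,\eta^{-1}\sup|f|$ and
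\[
(x^TM_f(\Sigma)x')^2\le\eta^{-8}\,\E(x^TBx')^2
\]
for all vectors $x,x'$ and all $\Sigma$ with $\Sigma\succeq2\eta I$, $2\Sigma'-\Sigma\succeq2\eta I$ and $\operatorname{rank}(\Sigma-\Sigma')\le4$.
\end{lemma}

Under Assumption \ref{product} and $W_i\sim N(0,\Sigma)$, the transcript has the density $L=\prod_iL_i$, where $L_i=\E q_i(z,W)$. The third lemma replaces the martingale inequalities which would be available if every participant spoke only once.

\begin{lemma}\label{scores}
Let $\Sigma\succ0$ depend smoothly on a parameter in a Euclidean space or a sphere. Let $S_i=\nabla L_i/L_i$, where $\nabla$ is the gradient in this parameter. Then, for each value of the parameter,
\[
\E\Big\|\sum_iS_i\Big\|^2=\E\sum_i\|S_i\|^2,\qquad \E\Big\|\sum_iS_i\Big\|^4\le81\,\E\Big(\sum_i\|S_i\|^2\Big)^2 .
\]
\end{lemma}

The last lemma says that a matrix can be aligned with a hidden direction only if there is Fisher information about that direction.

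\begin{lemma}\label{sphere}
Let $u$ take values in the unit sphere of a subspace of dimension $p\ge2$. Suppose that $(u,\xi)$ has a positive density $L$ with respect to the product of the uniform distribution and a probability measure. Assume that $L$ is smooth in $u$ and that the spherical gradient $S=\nabla_u\log L$ is bounded. Let $H=H(\xi)$ be positive semidefinite with $\tr H\le h$ for a constant $h$, and put $Y=u^THu$ and $b=(\E\|S\|^4)^{1/2}$. Then
\begin{align}
\E Y&\le\|\tr H\|_2\,\big(2/p+b/p^2\big),\label{sphere1}\\
\|Y\|_2&\le h\,\big(6/p+b/p^2\big).\label{sphere2}
\end{align}
\end{lemma}

\noindent{\bf Step 1: the priors.}
Let $p=\lfloor(d-1)/m\rfloor$, so that $p\ge2$ and $d/(2m)\le p\le d$. Choose $m$ disjoint blocks of $p$ coordinates among $2,\ldots,d$. Let $u_1,\ldots,u_m$ be independent, with $u_j$ uniform on the unit sphere of block $j$, and set $u_0=e_1$, $u_{m+1}=e_{d+1}$. The matrix $U$ with columns $u_0,\ldots,u_{m+1}$ satisfies $U^TU=I$. Define
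\[
\Sigma=\Sigma(u,t)=I+U(A(t)-I)U^T .
\]
By Lemma \ref{chain}, $G-I$ has rank at most $m+1$ and norm at most $\rho$. Moreover, $\Var(y)=\sigma^2$ and $\theta_\star=\sum_{j=0}^m\vartheta_j(t)u_j$. Hence $N(0,\Sigma)\in\mathcal P(s)$ and $\psi=\vartheta_0(t)$. By continuity, each $x\in[-\delta_m,\delta_m]$ equals $\vartheta_0(t)$ for some $t$, and this $t$ defines the prior for $x$.

For fixed $t$, the pair $(u,Z)$ has the density $L=\prod_iL_i$ with respect to the product of the law of $u=(u_1,\ldots,u_m)$ and $\nu$. Expectations below refer to this joint law. Put $\mathcal I(t)=\E(\partial_t\log L)^2$. Integrating $\partial_tL$ over $t$ gives
\begin{equation}\label{tv}
\TV(\bar P_x,\bar P_{x'})\le\frac12\int_{-1}^1\E|\partial_t\log L|\,dt\le\sup_t\mathcal I(t)^{1/2}.
\end{equation}
We now fix $t$ and bound $\mathcal I(t)$ with constants that do not depend on $t$ or $m$.

\medskip\noindent{\bf Step 2: scores and alignment.}
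Let $f_i=q_i(z,\cdot)-1$ and $M_i=M_{f_i}(\Sigma)$, and write $\nabla_j$ for the spherical gradient in $u_j$. A tangent variation $\dot u_j$ changes $\Sigma$ at the rate $\sum_l(A(t)-I)_{jl}(\dot u_ju_l^T+u_l\dot u_j^T)$. Since $A(t)$ is tridiagonal with bounded entries,
\begin{equation}\label{derivatives}
\|\nabla_jL_i\|\le C\sum_{|l-j|\le1}\|M_iu_l\|,\qquad |\partial_tL_i|\le C\,|u_{k+1}^TM_iu_k| .
\end{equation}
The matrices $M_i$ depend on all hidden directions. We remove this dependence locally. For $0\le l\le m+1$ let $D=\{l,l+1\}\cap\{1,\ldots,m\}$, and let $\partial D$ consist of the indices outside $D$ which are adjacent to $D$. Obtain $A'$ from $A=A(t)$ by replacing the rows and columns in $D$ by those of the identity, and by adding $25/(1-\rho)$ to the diagonal entries in $\partial D$. Then
\[
\Sigma_l'=I+U(A'-I)U^T
\]
does not depend on $u_j$ for $j\in D$, and $\Sigma-\Sigma_l'$ has rank at most four. The principal submatrix of $A$ on $D$ is a submatrix of $J(t)$, so its norm is at most $1+\rho$. Hence, for every $x\in\R^{m+2}$,
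\begin{align*}
x^T(2A'-A)x&\ge\frac{1-\rho}4\|x_{D^c}\|^2+(1-\rho)\|x_D\|^2+\frac{50}{1-\rho}\|x_{\partial D}\|^2-10\|x_D\|\|x_{\partial D}\|\\
&\ge\frac{1-\rho}4\|x\|^2 .
\end{align*}
Thus $\Sigma$ and $2\Sigma_l'-\Sigma$, and therefore their average $\Sigma_l'$, are bounded below by $\frac{1-\rho}4I$. Also $\|\Sigma_l'\|\le30/(1-\rho)$. So Lemma \ref{domination} applies to $f_i$ and $\Sigma_l'$ with $\eta=(1-\rho)/30$. It yields random matrices $B_{il}$, and $\|B_{il}\|_F\le C\epsilon$ by \eqref{normalized}. Write $\E_\circ$ for the expectation over their auxiliary randomness, with $u$ and $z$ fixed, and define
\[
H_l=\sum_{i=1}^n\E_\circ B_{il}^2,\qquad Y_l=u_l^TH_lu_l,\qquad H'=\sum_{i=1}^n\E_\circ\big[B_{ik}u_ku_k^TB_{ik}\big].
\]
These objects have the following properties.
\begin{itemize}
\item $Y_l\le\tr H_l\le h:=C_1N$ for all $l$, and $\tr H'=Y_k$.
\item For $1\le j\le m$, the function $H_j$ of $(u,z)$ does not depend on $u_j$.
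\item The function $H'$ of $(u,z)$ does not depend on $u_{k+1}$, because $1\le k+1\le m$.
\end{itemize}
Summing the inequality of Lemma \ref{domination} over $x$ in an orthonormal basis gives $\sum_i\|M_iu_l\|^2\le CY_l$. The same lemma gives $\sum_i(u_{k+1}^TM_iu_k)^2\le Cu_{k+1}^TH'u_{k+1}$. Put
\[
a_l=\|Y_l\|_2,\qquad b_j=\big(\E\|\nabla_j\log L\|^4\big)^{1/2}.
\]
We apply Lemma \ref{scores} conditionally on $u$ and use \eqref{derivatives} and $L_i\ge1/e$. This yields, for a constant $C_2\ge1$,
\begin{equation}\label{info}
b_j\le C_2\max_{|l-j|\le1}a_l\quad(1\le j\le m),\qquad\qquad \mathcal I(t)\le C\,\E\big[u_{k+1}^TH'u_{k+1}\big].
\end{equation}

\medskip\noindent{\bf Step 3: proof of (a).}
Let $\omega=2eC_2h/p^2$ and $\zeta=\omega d^{2/(m+1)}$. Then
\begin{equation}\label{omega}
h\le\omega p^2,\qquad \omega\le Cm^2N/d^2,\qquad \omega\le\zeta\le Cm^2N/d^{2-2/(m+1)} .
\end{equation}
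We may assume that $\zeta\le1$, since otherwise (a) is trivial. Apply \eqref{sphere2} to $u_j$, with $\xi$ consisting of $Z$ and the other hidden directions. Together with \eqref{info} this gives the recursion
\[
a_j\le\frac{6h}p+\frac\omega2\max_{|l-j|\le1}a_l\le\max\Big\{\frac{12h}p,\ \omega\max_{|l-j|\le1}a_l\Big\},\qquad 1\le j\le m .
\]
All $a_l$ are at most $h$, and $\omega\le1$. By induction on $r\ge0$,
\begin{equation}\label{decay}
a_j\le h\max\{12/p,\ \omega^r\}\qquad\text{whenever } r\le j\le m+1-r .
\end{equation}
Let $k'=m-1-k$, so that $0\le k'\le k$. We use \eqref{decay} with $r=k$ for $j=k$, and with $r=k'$ for $j=k,k+1,k+2$. By \eqref{info} and \eqref{omega},
\[
a_k/p\le C(\omega+p\omega^{k+1}),\qquad b_{k+1}/p\le C(\omega+p\omega^{k'+1}).
\]
Now apply \eqref{sphere1} to $u_{k+1}$ and $H'$. With \eqref{info} we obtain
\[
\mathcal I(t)\le C\,\frac{a_k}p\Big(1+\frac{b_{k+1}}p\Big)\le C\big(\omega+p\omega^{k+1}+p\omega^{k'+2}+p^2\omega^{m+1}\big).
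\]
Both $k+1$ and $k'+2$ are at least $(m+1)/2$, and $p\omega^{(m+1)/2}\le\zeta^{(m+1)/2}\le\zeta$. Hence $\mathcal I(t)\le C\zeta$, and (a) follows from \eqref{tv} and \eqref{omega}.

\medskip\noindent{\bf Step 4: proof of (b).}
Now $m=2R$ and $k=R$. By \eqref{omega} we may assume that $\omega\le1$. Let $H_{l,r}$, $Y_{l,r}$ and $H_r'$ be the contributions of round $r$ to $H_l$, $Y_l$ and $H'$. Then $\tr H_r'=Y_{k,r}$ and $\tr H_{l,r}\le h_r$, with constants $h_r$ satisfying $\sum_rh_r=h$.

Let $L^{(r)}$ be the product of the $L_i$ over the first $r$ rounds, with $L^{(0)}=1$. It is the density of the protocol in which all later participants replace their records by $0$. Write $\E^{(r)}$ for the corresponding expectation. It agrees with $\E$ for functions of $u$, the public randomness and the first $r$ rounds. Define
\[
a_l^{(r)}=\sum_{r'\le r}\|Y_{l,r'}\|_2,\qquad b_j^{(r)}=\big(\E^{(r)}\|\nabla_j\log L^{(r)}\|^4\big)^{1/2}.
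\]
Inequality \eqref{info}, applied to the modified protocol, gives
\begin{equation}\label{info rounds}
b_j^{(r)}\le C_2\max_{|l-j|\le1}a_l^{(r)} .
\end{equation}
Given $u$ and the past, the messages of round $r$ are independent under both $\E$ and $\E^{(r-1)}$. The density of the $i$th message under the first law relative to the second is $L_i\le e$. Now $Y_{j,r}^2$ is a sum of nonnegative terms, each involving at most two messages of round $r$ and none of a later round. Therefore $\E Y_{j,r}^2\le e^2\E^{(r-1)}Y_{j,r}^2$. Applying \eqref{sphere2} under $\E^{(r-1)}$, we find
\[
\|Y_{j,r}\|_2\le e\,h_r\big(6/p+b_j^{(r-1)}/p^2\big).
\]
We sum over the rounds and use \eqref{info rounds} and the monotonicity of $a_l^{(r)}$ in $r$. This gives
\[
a_j^{(r)}\le\frac{6eh}p+\frac\omega2\max_{|l-j|\le1}a_l^{(r-1)},\qquad1\le j\le m .
\]
Since $a_l^{(0)}=0$ for all $l$, induction shows that $a_j^{(r)}\le12eh/p$ whenever $r\le j\le m+1-r$. This covers $a_k^{(R)}$, and it covers $a_j^{(R-1)}$ for $j=k,k+1,k+2$. Hence $a_k^{(R)}\le Cp\omega$, and $b_{k+1}^{(r-1)}\le Cp\omega$ for all $r\le R$. The same change of measure and \eqref{sphere1} finally yield
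\[
\mathcal I(t)\le C\sum_{r=1}^R\E^{(r-1)}\big[u_{k+1}^TH_r'u_{k+1}\big]\le C\sum_{r=1}^R\big(\E^{(r-1)}Y_{k,r}^2\big)^{1/2}\Big(\frac2p+\frac{b_{k+1}^{(r-1)}}{p^2}\Big)\le C\,\frac{a_k^{(R)}}p\le C\omega .
\]
Here we used $\E^{(r-1)}Y_{k,r}^2\le e^2\E Y_{k,r}^2$, which follows from $L_i\ge1/e$. Part (b) now follows from \eqref{tv} and \eqref{omega}. \qed

\subsection{Proof of Theorem \ref{upper}}

Recall that $V=\Lambda^{m-1}(\Lambda+s)/d^2$. Since $\hl_R(s)\le1$, we may assume that $V$ is smaller than a suitable constant $c\le1$. From $V\ge\log^2(n)/n$ it then follows that $4n^{-2}\le\alpha/2$. If $m\ge2$, then $\Lambda\le d\sqrt V$ implies that each group has at least $d$ members. Algorithm \ref{algo} uses $2m-1$ groups and $\lfloor m/2\rfloor+1$ rounds. It is $\epsilon$-ldp, because each participant answers at most one Laplace query.

\medskip\noindent{\bf Step 1: removing the truncation.}
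Put $\Delta=\Sigma-I$. On $\mathcal P(s)$ we have $\|\Sigma\|\le\|G\|+\Var(y)\le5$ and $\|G\theta_\star\|\le2$. Hence
\[
\|\Delta\|\le4,\qquad\|\Delta\|_F^2\le s+12 .
\]
Run the protocol with the same records and noise but without truncation. Every record is independent of the query which it answers, and $\p((\bar x^TW)^2>\lambda)\le2e^{-\lambda/10}=2n^{-3}$ for each unit vector $\bar x$. So the two runs coincide with probability at least $1-4n^{-2}$, and it suffices to study the untruncated one.

In that run $Q(x,x')$ is conditionally unbiased for $x^T\Delta x'$. If it is answered by one of $\ell$ nonempty equal parts of a group, then
\begin{equation}\label{variance}
\Var\big(Q(x,x')\mid x,x'\big)\le\ell\,\|x\|^2\|x'\|^2/N_0,\qquad N_0=\frac{cN}{m\log^2n} .
\end{equation}
Rounding of the group sizes is absorbed in $c$. Let $\Lambda_0=16+d^2/N_0\le C\Lambda$.

\medskip\noindent{\bf Step 2: the two sequences.}
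Let $K$ be the matrix $\Delta$ with its last row replaced by zeros, and put $v_r=K^re_1$, $w_r=K^re_{d+1}$. Then $v_r=(G-I)^re_1$, and $w_r=(G-I)^{r-1}G\theta_\star$ for $r\ge1$. Therefore
\begin{equation}\label{moments}
\mu_j=v_r^T\Delta w_{r'}\quad\text{if }r+r'=j-1,\qquad\qquad\mu_{2r}=v_r^Tw_r .
\end{equation}
Given $\hat v_{r-1}$, the vector $\hat v_r$ has mean $K\hat v_{r-1}$. Its first $d$ coordinates are independent with variances at most $d\|\hat v_{r-1}\|^2/N_0$, and its last coordinate is zero. Thus $\E\hat v_r=v_r$ and
\[
\E\|\hat v_r\|^2\le\Lambda_0\,\E\|\hat v_{r-1}\|^2,\qquad
\|\Cov(\hat v_r)\|\le16\|\Cov(\hat v_{r-1})\|+\frac d{N_0}\E\|\hat v_{r-1}\|^2 .
\]
By induction,
\begin{equation}\label{spread}
\|v_r\|^2\le16^r,\qquad\E\|\hat v_r\|^2\le\Lambda_0^r,\qquad\|\Cov(\hat v_r)\|\le\Lambda_0^r/d .
\end{equation}
The same bounds hold for $w_r$ and $\hat w_r$, and the two sequences are independent.

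\medskip\noindent{\bf Step 3: the moments.}
Let $\hat v,\hat w$ be independent random vectors with means $v,w$. Expanding around the means gives three uncorrelated terms. For every matrix $A$ it follows that
\begin{equation}\label{bilinear}
\Var(\hat v^TA\hat w)\le\|\Cov(\hat v)\|\,\|Aw\|^2+\|\Cov(\hat w)\|\,\|A^Tv\|^2+\|\Cov(\hat v)\|\,\|\Cov(\hat w)\|\,\|A\|_F^2 .
\end{equation}
The indices $\lfloor j/2\rfloor$ and $\lfloor(j-1)/2\rfloor$ add up to $j-1$ and are at most $j/2$. By \eqref{variance}--\eqref{bilinear}, $\hat\mu_j$ is unbiased and
\[
\E(\hat\mu_j-\mu_j)^2\le\frac{\Lambda_0^{j-1}}{N_0}+2\cdot16^j\,\frac{\Lambda_0^{j/2}}d+(s+12)\frac{\Lambda_0^{j-1}}{d^2}\le C^m\sqrt V .
\]
In the last step we used $1/N_0\le\Lambda_0/d^2$, $\Lambda^{m/2}/d\le\sqrt V$ and $V\le1$.

By the recurrence $T_{m+1}(x)=2xT_m(x)-T_{m-1}(x)$, the absolute values of the coefficients of $T_m$ sum to at most $3^m$. Each $c_j$ is a signed partial sum of the coefficients of the left side of \eqref{coeff}, so $|c_j|\le1+(3/\rho)^m$. Hence $\|\sum_jc_j(\hat\mu_j-\mu_j)\|_2\le C^mV^{1/4}$. Chebyshev's inequality at level $\alpha/2$ and \eqref{bias} prove the first assertion.

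\medskip\noindent{\bf Step 4: saving a round.}
For the second assertion, only the case $m=2R$ and $s\le\Lambda$ remains. The estimates $\hat\mu_1,\ldots,\hat\mu_{m-1}$ need $R$ rounds, and $\hat v=\hat v_{R-1}$, $\hat w=\hat w_{R-1}$ are available after $R-1$ rounds. We omit $\hat v_R$ and replace $\hat\mu_m$, which frees two groups.

Let $\zeta=\Lambda^R/d\le\sqrt V$ and $\ell=\lceil1/\zeta\rceil\le d$. Split both groups into $\ell$ parts, draw public independent standard Gaussian vectors $g_1,\ldots,g_\ell\in\R^d$, and compute in round $R$
\[
\hat\mu_m=\frac1\ell\sum_{l=1}^\ell Q(g_l,\hat v)\,Q(g_l,\hat w).
\]
Step 1 applies without change. Given $\hat v,\hat w$, the summands are independent with mean $\hat v^TK^TK\hat w$. By \eqref{variance}, the Cauchy--Schwarz inequality and $\E\|g_l\|^4\le3d^2$, their conditional second moment is at most
\[
3\Big(\|K\hat v\|^2+\frac{\ell d}{N_0}\|\hat v\|^2\Big)\Big(\|K\hat w\|^2+\frac{\ell d}{N_0}\|\hat w\|^2\Big).
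\]
The two factors are independent. By \eqref{spread}, each has expectation at most
\[
16^R+(s+12)\Lambda_0^{R-1}/d+\ell\Lambda_0^R/d\le C^m(1+\zeta+\ell\zeta)\le C^m .
\]
The expected conditional variance of $\hat\mu_m$ is therefore at most $C^m/\ell\le C^m\zeta$. By \eqref{moments}, the conditional mean has expectation $\mu_m$. By \eqref{spread} and \eqref{bilinear} with $A=K^TK$, its variance is at most $C^m(\Lambda^{R-1}/d+\Lambda^{2R-1}/d^2)\le C^m\zeta$. Hence $\E(\hat\mu_m-\mu_m)^2\le C^m\sqrt V$, and the proof ends as in Step 3. \qed

\section{Proofs of Lemma \ref{chain} -- Lemma \ref{sphere}}\label{lemmas}

\subsection{Proof of Lemma \ref{chain}}

Let $\lambda_j=1-\rho\cos(j\pi/m)$, $j=0,\ldots,m$, and let $\ell_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$. The sign of $\ell_j$ is $(-1)^j$. By Lagrange interpolation,
\begin{equation}\label{lagrange}
\sum_{j=0}^m\ell_jP(\lambda_j)=P(0)\qquad\text{for all polynomials $P$ of degree at most }m .
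\end{equation}
The choice $P(\lambda)=T_m((1-\lambda)/\rho)$ has $P(\lambda_j)=(-1)^j$ and gives $\sum_j|\ell_j|=1/\delta_m$. Thus $v_j=(\delta_m|\ell_j|)^{1/2}$ and $w_j=(-1)^jv_j$ define unit vectors in $\R^{m+1}$. With $D=\diag(\lambda_0,\ldots,\lambda_m)$, equation \eqref{lagrange} gives
\begin{equation}\label{orthogonal}
v^Tw=\delta_m,\qquad v^TD^rw=0\quad(r=1,\ldots,m).
\end{equation}
The vectors $v,Dv,\ldots,D^mv$ are linearly independent, because the $\lambda_j$ are distinct and $v_j\ne0$. Gram--Schmidt turns them into an orthonormal basis whose first element is $v$. In this basis the symmetric matrix $D$ is represented by a tridiagonal matrix $J$. By changing signs of the later basis vectors, we can make the off-diagonal entries of $J$ nonpositive.

Let $\vartheta$ represent $w$ in this basis, and put $\gamma=J\vartheta$ and $\sigma^2=\vartheta^TJ\vartheta+1\le3$. By \eqref{orthogonal}, $\vartheta_0=\delta_m$, and only the last entry of $\gamma$ is nonzero. Hence
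\[
A(1)=\begin{pmatrix}J&\gamma\\ \gamma^T&\sigma^2\end{pmatrix}
=\begin{pmatrix}I&0\\ \vartheta^T&1\end{pmatrix}\begin{pmatrix}J&0\\0&1\end{pmatrix}\begin{pmatrix}I&\vartheta\\0&1\end{pmatrix}
\]
is tridiagonal. The inverses of the outer factors have norm at most $2$, so $A(1)\succeq\frac{1-\rho}4I$. Moreover, $\|A(1)\|\le\|J\|+\sigma^2\le5$.

Define $A(t)$ by property 1. Since $k+1\le m$, only the block $J$ changes. Let $O$ be the diagonal matrix with entries $1$ up to the index $k$ and $-1$ afterwards. Then $A(-1)=OA(1)O$, and $A(t)$ is a convex combination of $A(1)$ and $A(-1)$. This proves property 2. Restricting $O$ to the indices $0,\ldots,m$, we have $O\gamma=-\gamma$. So $\vartheta(-1)=OJ^{-1}O\gamma=-O\vartheta$ and $\vartheta_0(-1)=-\delta_m$.

Finally, $I-J/2$ has nonnegative entries and $\|I-J(t)/2\|<1$. The series $J(t)^{-1}=\frac12\sum_{r\ge0}(I-J(t)/2)^r$ shows that the entries of $J(t)^{-1}$ are bounded in absolute value by those of $J^{-1}$. As $\gamma$ has one nonzero entry, $|\vartheta_j(t)|\le|\vartheta_j|$ for all $j$, and property 3 follows. \qed

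\subsection{Proof of Lemma \ref{domination}}

Let $g$ be a standard Gaussian vector and $\tilde f(w)=\E f(w+\sqrt\eta\,g)$. Then
\[
\nabla^2\tilde f(w)=\eta^{-1}\E\big[f(w+\sqrt\eta\,g)(gg^T-I)\big].
\]
For symmetric $A$ we have $\E(g^TAg-\tr A)^2=2\|A\|_F^2$. By duality, $\|\nabla^2\tilde f(w)\|_F\le\sqrt2\,\eta^{-1}\sup|f|$ for all $w$. Put $\Omega=\Sigma-\eta I$ and $\Omega'=\Sigma'-\eta I$, and define $B=\nabla^2\tilde f(W')$ with $W'\sim N(0,\Omega')$.

The matrix $M_f(\Sigma)$ is the Hessian of $\mu\mapsto\E f(\mu+W)$ at $\mu=0$. Writing $\varphi_\Omega$ for the density of $N(0,\Omega)$, we therefore have
\[
M_f(\Sigma)=\int\nabla^2\tilde f(w)\,\varphi_\Omega(w)\,dw=\E\Big[B\,\frac{\varphi_\Omega(W')}{\varphi_{\Omega'}(W')}\Big].
\]
By the Cauchy--Schwarz inequality, it remains to bound
\[
\int\frac{\varphi_\Omega^2}{\varphi_{\Omega'}}=\prod_j\big(\lambda_j(2-\lambda_j)\big)^{-1/2},
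\]
where the $\lambda_j$ are the eigenvalues of $\Omega'^{-1/2}\Omega\,\Omega'^{-1/2}$. We have $\Omega\succeq\eta I$, $2\Omega'-\Omega\succeq\eta I$ and $\|\Omega'\|\le1/\eta$. So both $\lambda_j$ and $2-\lambda_j$ are at least $\eta^2$. At most four of the $\lambda_j$ differ from $1$, and the product is at most $\eta^{-8}$. \qed

\subsection{Proof of Lemma \ref{scores}}

Fix a tangent vector $g$. Let $\varphi$ be the density of $N(0,\Sigma)$, let $\dot\varphi$ be its derivative in the direction $g$, and put $s_i=g^TS_i$. These variables are bounded. For every nonempty set $D$ of participants, Fubini's theorem gives
\[
\E\prod_{i\in D}s_i=\int\Big(\int\prod_{i=1}^nq_i(z,w_i)\,\nu(dz)\Big)\prod_{i\in D}\dot\varphi(w_i)\prod_{i\notin D}\varphi(w_i)\,dw=0 ,
\]
because the inner integral equals $1$ and $\int\dot\varphi=0$. Taking $|D|=2$ and summing over $g$ in an orthonormal basis proves the first assertion.

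For the second, let $P_r=\sum_is_i^r$. Newton's identity states that
\[
24\sum_{|D|=4}\prod_{i\in D}s_i=P_1^4-6P_1^2P_2+3P_2^2+8P_1P_3-6P_4 .
\]
The left side has mean zero, and $|P_3|\le P_2^{3/2}$, $P_4\le P_2^2$. Hence
\[
\E P_1^4\le\E\big[6P_1^2P_2+8|P_1|P_2^{3/2}+3P_2^2\big].
\]
Put $x=(\E P_1^4)^{1/4}$ and $y=(\E P_2^2)^{1/4}$. H\"older's inequality gives $x^4\le6x^2y^2+8xy^3+3y^4$, that is, $(x-3y)(x+y)^3\le0$. Thus $\E P_1^4\le81\E P_2^2$.

Now average over a standard Gaussian tangent vector $g$. The average of $P_1^4$ is $3\|\sum_iS_i\|^4$. With $A=\sum_iS_iS_i^T$, the average of $P_2^2=(g^TAg)^2$ is $(\tr A)^2+2\tr(A^2)\le3(\tr A)^2$. This proves the second assertion. \qed

\subsection{Proof of Lemma \ref{sphere}}

We may compress $H$ to the subspace containing $u$. This leaves $Y$ unchanged and does not increase the trace. For fixed $\xi$, the spherical gradient of $Y$ is $2(Hu-Yu)$, and its spherical Laplacian is $2\tr H-2pY$. By Green's formula, every smooth function $\chi$ on the sphere satisfies
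\begin{equation}\label{green}
p\int\chi Y\,du=\int\big(\chi\tr H+u^TH\nabla_u\chi\big)\,du .
\end{equation}
We will use that $\|Hu\|^2\le Y\tr H$, and that $x\le a+\sqrt{xa'}$ implies $x\le2a+a'$ for nonnegative numbers $x,a,a'$.

Take $\chi=L$ in \eqref{green} and integrate over $\xi$. Two applications of the Cauchy--Schwarz inequality give
\[
p\,\E Y=\E\tr H+\E[u^THS]\le\|\tr H\|_2+\big(\E Y\cdot\|\tr H\|_2\,b\big)^{1/2},
\]
which implies \eqref{sphere1}. Next take $\chi=YL$. Since $u^TH\nabla_uY=2(\|Hu\|^2-Y^2)\le2hY$, H\"older's inequality gives
\[
p\,\E Y^2\le3h\,\E Y+\sqrt h\;\E\big[Y^{3/2}\|S\|\big]\le3h\|Y\|_2+\sqrt{hb}\;\|Y\|_2^{3/2}.
\]
Hence $\|Y\|_2\le3h/p+(\|Y\|_2\,hb/p^2)^{1/2}$, which implies \eqref{sphere2}. \qed

\end{document}
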